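# Nearly Instance-Optimal Frequent Item Mining When Users Have Few Favorites

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each user of a large population favors some of $m$ items, and a costly query reveals the favorites of one independently drawn user. With failure probability $\delta\le 1/10$, we must return every item favored by a fraction at least $p$ of the users, and none favored by a fraction below $p-\varepsilon$. Lin and Wong do this with $\Theta(p\varepsilon^{-2}\log(m/\delta))$ queries on every population. How close can one algorithm come to the best sampling algorithm designed for the population at hand? We give an algorithm that never exceeds their sample size. If each user has at most $c$ favorites, $p\le 1/2$ and $0<\varepsilon\le p/2$, its expected cost is within a factor $O(1+\log c/\log(1/\delta))$ of that optimum, apart from an iterated logarithm added to the factor. The factor does not involve $m$, and the competitor has the same $p,\varepsilon,\delta$. For exact mining ($\varepsilon=0$) and any $p$, the factor becomes $O(1+\sqrt{\log\kappa/\log(1/\delta)})$ with the same added term, where $\kappa\le 4c$ is the top eigenvalue of the items' correlation matrix. The dependence on $c$ and on $\kappa$ is optimal.

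**Keywords:** frequent item mining, random sampling, instance optimality

## 1 Introduction

We study the HIDDEN FREQUENT ITEM MINING problem of Lin and Wong [13], in which a user's favorite items stay unknown until we pay to query them. Their main theorem states that the algorithm SUPPORT-SAMPLING (SS) achieves the $\varepsilon$-approximation guarantee with
$$s_{\rm SS}=\frac{\max\{8p,\,12(p-\varepsilon)\}}{\varepsilon^2}\ln\frac m\delta$$
queries. This number is the same for easy and hard populations.

**Connections with Existing Results.** Bounds based on VC dimension or Rademacher averages replace $\ln m$ by a smaller quantity. They give sample sizes that suffice, but do not show that the given population needs that many queries.

**Problem Aim.** Let $\mathrm{OPT}$ be the least expected number of queries on the given population, among all sampling algorithms that meet the guarantee on every population. The competitor attaining it may have all supports and correlations of this population built into its code. We want a single algorithm that comes close to $\mathrm{OPT}$ without such knowledge.

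**Contributions.** Let $\delta\le1/10$, $L=\ln(1/\delta)$ and $\Lambda=\ln\ln(\mathrm{OPT}+16)$. We present GUESS-AND-CHECK (GC), which has the following properties.

1. For $0<\varepsilon<p\le1$, it achieves the guarantee of SS and never uses more than $s_{\rm SS}$ queries (Theorem 1).
2. If $p\le1/2$, $0<\varepsilon\le p/2$, and no user has more than $c$ favorites, its expected cost is
$$O\Big(1+\frac{\ln c+\Lambda}{L}\Big)\cdot\mathrm{OPT}\qquad\text{(Theorem 3).}$$
3. If $\varepsilon=0$, then on every population with finite $\mathrm{OPT}$ its expected cost is
$$O\Big(1+\sqrt{\frac{\ln\kappa}{L}}+\frac{\Lambda}{L}\Big)\cdot\mathrm{OPT}\qquad\text{(Theorem 2),}$$
where $\kappa$ is the top eigenvalue of the items' correlation matrix.

GC is told neither $c$ nor $\kappa$. Already for $p=1/2$, no algorithm has a better dependence on either (Theorem 4). All hidden constants are absolute, and we have not optimized them.

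## 2 Applications

**Application 1 (Scores without Ties).** In sponsored search as modeled in [13], a search term favors the ad with the highest score. Without ties we have $c=1$, as in any single-choice survey. In the range of Theorem 3, GC is then within a factor $O(1+\Lambda/L)$ of every correct sampling algorithm, however many ads there are.

**Application 2 (Ratings).** A user may give the top rating to many items, so $c$ can be large. For exact mining only pairwise correlations matter. For example, pairwise independent items have $\kappa=1$, and the factor is again $O(1+\Lambda/L)$.

## 3 Related Work

### 3.1 Sampling for Frequent Items

Toivonen [20] mines a sample and then verifies the outcome. Riondato and Upfal derive sample sizes from VC dimension [17] and stopping rules from Rademacher averages [18], and the latter are sharpened in [15]. These methods rest on uniform convergence. Proposition 1 shows that GC inherits such bounds. Our main results differ in comparing GC with every correct sampling algorithm on each population.

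### 3.2 Sequential Testing and Estimation

Sequential procedures for multiple testing [19] and for problems with several correct answers [5] are optimal as $\delta\to0$ with the instance fixed. That limit hides the cost of a union bound over items, whereas our bounds hold at each $\delta\le1/10$. Narayanan, Rozhoň, Tětek and Thorup [14] use the same kind of benchmark as we do. They estimate a mean within a constant factor of the optimum, and learn a distribution in $\ell_\infty$ within logarithmic factors. An iterated logarithm such as $\Lambda$ is unavoidable even for one coin [7, 14].

### 3.3 Distribution Testing

The closest lower bound we know is due to Bun, Desai and Ferreira Pinto Jr. [3]. They show that Rademacher complexity determines the cost of identity testing against a class of events, up to a quadratic gap. For thresholding at constant $\delta$, our Lemma 2 loses only a factor $O(1+\sqrt{\ln\kappa})$.

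Several of our ingredients are known. The check in GC is an intersection–union test [1]. Lemma 2 studies a conditioned sample, following Csiszár [4], and uses the conditioning trick behind correlation rounding [16] and finite de Finetti theorems [2]. Schur products were used to bound nonlinear correlations in [8]. Lemma 3 uses a sparse mixture in the manner of Ingster [10].

## 4 Problem Definition

A *population* is the distribution $P$ of the favorite set $X\subseteq\mathcal T$ of a random user, where $|\mathcal T|=m$. Any subset may occur, including the empty set. As in the analysis of SS, a query returns an independent draw from $P$ and nothing else. For a distribution $Q$, write $Q[t]=Q(t\in X)$. The *support* of item $t$ is $\mu_t=P[t]$.

Throughout, $0\le\varepsilon<p\le1$ and $0<\delta\le1/10$. We put $q=p-\varepsilon$ and $\theta=p-\varepsilon/2$.

### 4.1 ε-approximation

**Definition 1 (Valid answers).** Item $t$ is *frequent* if $\mu_t\ge p$, *infrequent* if $\mu_t<q$, and *potentially-frequent* otherwise. A set of items is *valid* if it contains all frequent items and no infrequent one.

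**Definition 2 (Correctness).** A possibly randomized algorithm is *$\delta$-correct* if, on every population, the probability that it stops with an invalid set is at most $\delta$.

A $\delta$-correct algorithm that always stops achieves the $\varepsilon$-approximation guarantee of [13].

### 4.2 The Instance Optimum

**Definition 3.** $\mathrm{OPT}$ is the infimum, over $\delta$-correct algorithms with the same $p$ and $\varepsilon$, of the expected number of queries on $P$.

**Definition 4.** Let $\Gamma$ be the correlation matrix of the indicators $\mathbf 1\{t\in X\}$ of the items with $0<\mu_t<1$. Its largest eigenvalue is $\kappa\in[1,m]$. If there are no such items, $\kappa=1$.

## 5 Algorithm

**Notation.** A *batch* of size $k$ consists of $k$ fresh queries. The *frequency* of an item is the fraction of the batch favoring it. Let
$$\mathrm{kl}(x,y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}.$$
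Let $\mathrm{kl}_+(x,y)$ equal $\mathrm{kl}(x,y)$ if $x>y$ and $0$ otherwise. Define $\mathrm{kl}_-(x,y)$ in the same way with $x<y$.

### 5.1 Guess-and-Check (GC)

GC guesses an answer from one batch and checks it on another, doubling the batch size after each failure. One wrong item is enough to refute a wrong guess, so the check needs no union bound over items. Stage $j$ uses the level
$$\beta_j=\ln\frac{16(1+d_j)^2}{\delta}.$$
If $\varepsilon=0$, then $d_j=j$. Otherwise $d_j=\min\{j,|j-j^*|\}$, where $j^*=\lceil\log_2(pL/\varepsilon^2)\rceil$.

**Algorithm 1** GUESS-AND-CHECK

Set $s_0=\big\lceil 2(\sqrt p-\sqrt q)^{-2}\ln\frac{4m}{3\delta}\big\rceil$, or $s_0=\infty$ if $\varepsilon=0$. For $j=0,1,2,\dots$, with $k=2^j$:

1. *Cap.* If $2k$ more queries would bring the total above $s_0$, query until the total is $s_0$. Return the items whose frequency among all $s_0$ users is at least $\varepsilon/\ln(p/q)$.
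2. *Guess.* Draw a batch of size $k$, with frequencies $x_t$. Set $R=\{t:x_t\ge\theta\}$.
3. *Check.* Draw another batch of size $k$, with frequencies $y_t$. Accept and return $R$ if $k\,\mathrm{kl}_+(y_t,q)\ge\beta_j$ for all $t\in R$ and $k\,\mathrm{kl}_-(y_t,p)\ge\beta_j$ for all $t\notin R$.

**Comparison with uniform convergence.** GC benefits from a uniform convergence bound without having to compute it.

**Proposition 1.** *Let $\varepsilon>0$. Suppose that for every $k\ge k^*$, a batch of size $k$ satisfies $|x_t-\mu_t|\le\frac\varepsilon8\max\{1,\mu_t/p\}$ for all $t$ with probability at least $7/8$. Then GC makes $O(k^*+pL/\varepsilon^2)$ queries in expectation.*

For example, if the items, viewed as sets of users, have VC dimension $d\ge1$, the hypothesis holds with $k^*=O(pd\,\varepsilon^{-2}\ln(2/p))$ [9, 12].

### 5.2 Analysis of Guess-and-Check

**Proof strategy.** Suppose that a large batch often contains a misleading item. We condition on that item and on some of the users. The next few users then look almost like independent draws from a population with a different answer, which fools any fast competitor. Conditioning on the item would ordinarily cost $\ln m$ in information. We pay only for the looseness of the union bound, and Lemma 1 limits that cost to $\ln\kappa+O(1)$. All proofs are in Appendix B.

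**Lemma 1.** *(a) For each item $t$, let $f_t$ be a function of its frequency in a common batch. Then $\mathrm{Var}(\sum_t f_t)\le\kappa\sum_t\mathrm{Var}(f_t)$.*

*(b) If no user has more than $c\ge1$ favorites, then $\kappa\le4c$.*

Call a batch of size $k$ *$\beta$-clean* if $k\,\mathrm{kl}_-(x_t,p)\ge\beta$ for every infrequent $t$ and $k\,\mathrm{kl}_+(x_t,q)\ge\beta$ for every frequent $t$. Put $e_t=\mathrm{kl}(p,\mu_t)$ for infrequent $t$, and $e_t=\mathrm{kl}(q,\mu_t)$ for frequent $t$.

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. If $\beta\ge1$ and*
$$k\ge C_0\,\mathrm{OPT}\Big(1+\sqrt{\frac{\ln\kappa}L}+\frac\beta L\Big),$$
*then a batch of size $k$ is $\beta$-clean with probability at least $7/8$. Moreover, $\sum_t\exp(-2ke_t)\le9\kappa$, where the sum is over the frequent and infrequent items.*

**Theorem 1.** *GC is $\delta$-correct. If $\varepsilon>0$, it always stops after at most $s_0\le s_{\rm SS}$ queries.*

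**Theorem 2.** *If $\varepsilon=0$ and $\mathrm{OPT}<\infty$, the expected number of queries of GC is*
$$O\Big(1+\sqrt{\frac{\ln\kappa}L}+\frac\Lambda L\Big)\cdot\mathrm{OPT}.$$

### 5.3 Analysis of Potentially-Frequent Items

Lemma 2 says nothing about potentially-frequent items. Either decision on such an item is valid, so a competitor might save queries by deciding it from the data. The next lemma limits this saving when users have few favorites.

**Lemma 3.** *Let $p\le1/2$ and $0<\varepsilon\le p/2$. If no user has more than $c\ge1$ favorites and there are $N_0\ge1$ potentially-frequent items, then*
$$\mathrm{OPT}=\Omega\Big(\frac p{\varepsilon^2}\max\Big\{L,\ \ln\frac{N_0}c\Big\}\Big).$$

**Theorem 3.** *Let $p\le1/2$ and $0<\varepsilon\le p/2$. If no user has more than $c\ge1$ favorites, the expected number of queries of GC is*
$$O\Big(1+\frac{\ln c+\Lambda}L\Big)\cdot\mathrm{OPT}.$$

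*Remark 1.* Our lower bounds on $\mathrm{OPT}$ use only favorite sets that occur in $P$, singletons, and the empty set. Theorem 3 therefore also holds against competitors that are promised at most $c$ favorites per user.

### 5.4 Optimality of the Factors

**Theorem 4.** *Let $p=1/2$, and let $m\ge c\ge1/\delta$ with $c$ an integer. For every $\delta$-correct algorithm there is a population in which at most $c$ items are ever favored, so that $\kappa\le c$, and on which the algorithm's expected cost is*

*(a) $\Omega(\ln c/L)\cdot\mathrm{OPT}$, if $\varepsilon=1/4$;*

*(b) $\Omega(\sqrt{\ln c/L})\cdot\mathrm{OPT}$, if $\varepsilon=0$.*

## 6 Conclusion

GC keeps the guarantee of SS and never costs more. Under the hypotheses of Theorems 2 and 3, its distance from the instance optimum depends on how the items overlap, and not on how many there are. We leave open whether Theorem 3 extends to $p>1/2$ or $\varepsilon>p/2$, and whether VC dimension can replace $\ln\kappa$ in Theorem 2.

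## A Appendix: Probabilistic Inequalities

Write $D$ for relative entropy. We use its chain rule, Pinsker's inequality, and the following standard facts.

**(F1) Chernoff's bound.** Let $ky\sim\mathrm{Bin}(k,\mu)$. Then $\Pr[y\ge x]\le e^{-k\,\mathrm{kl}(x,\mu)}$ for $x\ge\mu$, and likewise for the lower tail. Hence $\Pr[k\,\mathrm{kl}_-(y,b)\ge\beta]\le e^{-\beta}$ if $\mu\ge b$, and $\Pr[k\,\mathrm{kl}_+(y,b)\ge\beta]\le e^{-\beta}$ if $\mu\le b$.

**(F2)** With $V(z)=z(1-z)$ and $0<y<1$,
$$\mathrm{kl}(x,y)=(x-y)^2\int_0^1\frac{(1-z)\,dz}{V(y+z(x-y))},\qquad \frac{(x-y)^2}{2\max\{x,y\}}\le\mathrm{kl}(x,y)\le\frac{(x-y)^2}{V(y)}.$$
If $p\le1/2$ and $x,y\in[p/2,p]$, the integral also gives $\mathrm{kl}(x,y)\le2(x-y)^2/p$.

**(F3)** For a random $U\in[0,1]$, $\ \mathbf E\,\mathrm{kl}(U,y)=\mathrm{kl}(\mathbf EU,y)+\mathbf E\,\mathrm{kl}(U,\mathbf EU)$.

**(F4)** For any event $E$, $\ D(W\|M)\ge W(E)\ln\frac1{M(E)}-\ln2$. So $W(E)\ge0.475$ and $M(E)\le\delta\le1/10$ imply $D(W\|M)\ge L/6$.

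**(F5)** [21, Ch. 2] Let $\alpha=\sum_x\sqrt{G(x)G'(x)}$. The Hellinger distance $\sqrt{2-2\alpha}$ is a metric. Both it and the total variation distance are at most $\sqrt{\chi^2(G\|G')}$. For $n$-fold products, $\sum\min\{G^n,G'^n\}\ge\alpha^{2n}/2$.

**(F6)** [11] If $(n_i)$ is multinomial and the $f_i$ are nonnegative and nondecreasing, then $\mathbf E\prod_if_i(n_i)\le\prod_i\mathbf Ef_i(n_i)$.

**(F7)** [6, Theorem 2] Equality to a known distribution on $r$ points can be distinguished from total variation distance at least $\eta$, with both error probabilities at most $\delta'$, using $O(\eta^{-2}(\sqrt{r\ln(1/\delta')}+\ln(1/\delta')))$ samples.

## B Appendix: Proofs

We begin with three observations that are used repeatedly.

**The competitor.** Compare the population in which everyone favors only $t$ with the one in which nobody favors anything. No answer is valid for both, so a $\delta$-correct algorithm stops without a query with probability at most $2\delta$. Thus $\mathrm{OPT}\ge0.8$.

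When $\mathrm{OPT}<\infty$, fix a $\delta$-correct algorithm $\mathcal A$ with expected cost at most $2\,\mathrm{OPT}$ on $P$. Put $s=\lceil40\,\mathrm{OPT}\rceil\le42\,\mathrm{OPT}$, and say that $\mathcal A$ *halts* if it stops within $s$ queries. On $P$, it halts with probability at least $0.95$, and halts with a valid set with probability at least $0.85$.

If $Q[t]\ge p$, then on $Q$ it halts and omits $t$ with probability at most $\delta$. If $Q[t]\le q$, it halts and returns $t$ with probability at most $\delta$. The case $Q[t]=q$ follows by continuity, after mixing in a vanishing mass on the empty set.

**Tilting.** For $0<b<1$, let
$$Q^{t\to b}=b\,Q(\cdot\mid t\in X)+(1-b)\,Q(\cdot\mid t\notin X).$$
An undefined conditional law is replaced by the point mass at $\{t\}$ or at $\emptyset$, respectively. Then $D(Q\|Q^{t\to b})=\mathrm{kl}(Q[t],b)$.

**Cost of the stages.** The cap can only lower the cost, so we ignore it when bounding expectations. Suppose every stage with $2^j\ge K\ge1$ accepts with probability at least $3/4$, and let $j_0$ be the first such stage. Stages are independent, so the expected cost is at most
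$$2^{j_0+1}+\sum_{i\ge0}2^{j_0+i+1}4^{-i}\le12K.\tag{1}$$

Next, $2^j\ge3A\ln\ln(A+16)$ implies $2^j\ge A\ln(j+1)$. Indeed, if $2^j\ge(A+16)^2$, use $2^{j/2}\ge\ln(j+1)$. Otherwise $\ln(j+1)\le3\ln\ln(A+16)$. Since $\beta_j\le3L+2\ln(j+1)$, for any constant $C$ and any $h\ge0$ we obtain
$$2^j\ge C\,\mathrm{OPT}\,(h+\beta_j/L)\quad\text{whenever } 2^j\ge K,\quad\text{for some } K=O\big(\mathrm{OPT}\,(1+h+\Lambda/L)\big).\tag{2}$$

*Proof (Proposition 1).* For $k\ge k^*$, both batches satisfy the hypothesis with probability at least $3/4$. In that event, an item with $\mu_t>p$ has $x_t,y_t\ge p-\varepsilon/8$, and any other item has $|x_t-y_t|\le\varepsilon/4$. So $y_t\ge q+\varepsilon/4$ on $R$, and $y_t\le p-\varepsilon/4$ off $R$. By (F2), the stage accepts if $k\varepsilon^2/(32p)\ge\beta_j$. For $j\ge j^*$, the left side is at least $2^{j-j^*}L/32$ and the right side is at most $3L+2\ln(1+j-j^*)$. The inequality therefore holds once $j-j^*$ exceeds an absolute constant. Apply (1). □

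*Proof (Lemma 1).* (a) Items with $\mu_t\in\{0,1\}$ contribute constants. For the others, let $\xi_{t,i}$ be the indicator that user $i$ favors $t$, standardized to mean $0$ and variance $1$. Expand
$$f_t=\sum_{I\subseteq\{1,\dots,k\}}a_{t,I}\prod_{i\in I}\xi_{t,i}.$$
Since users are independent,
$$\mathrm{Var}\Big(\sum_tf_t\Big)=\sum_{I\ne\emptyset}\sum_{t,t'}a_{t,I}\,a_{t',I}\,(\Gamma_{tt'})^{|I|}.$$
Let $\circ$ denote the entrywise product. For $\ell\ge1$, the Schur product theorem shows that
$$\kappa\,\mathrm{Id}-\Gamma^{\circ\ell}=\Gamma^{\circ(\ell-1)}\circ(\kappa\,\mathrm{Id}-\Gamma)$$
is positive semidefinite. The variance is therefore at most $\kappa\sum_t\sum_{I\ne\emptyset}a_{t,I}^2=\kappa\sum_t\mathrm{Var}(f_t)$.

(b) Summing over items with $\mu_t\le1/2$, Cauchy–Schwarz gives
$$\mathrm{Var}\Big(\sum_ta_t\mathbf 1\{t\in X\}\Big)\le c\sum_ta_t^2\mu_t\le2c\sum_ta_t^2V(\mu_t).$$
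Fewer than $2c$ items have $\mu_t>1/2$. So both corresponding diagonal blocks of $\Gamma$ have norm at most $2c$. Now use $\mathrm{Var}(U+U')\le2\,\mathrm{Var}\,U+2\,\mathrm{Var}\,U'$. □

*Proof (Lemma 2).* Let $X_1,\dots,X_k$ be the batch. Taking $C_0$ large, we have $k\ge12s$. For infrequent $t$, let $E_t$ be the event $k\,\mathrm{kl}_-(x_t,p)<\beta$. For a family $F$ of infrequent items, put $w(F)=\sum_{t\in F}\Pr[E_t]$. Lemma 1(a) and Chebyshev's inequality give
$$w(F)\cdot\Pr[\text{no }E_t\text{ with }t\in F\text{ occurs}]\le\kappa.\tag{3}$$
Suppose, for a contradiction, that $\Pr[\bigcup_tE_t]>1/16$.

*Step 1: choose a misleading item.* Take a minimal family $F$ for which $B=\bigcup_{t\in F}E_t$ has probability above $1/16$. Applying (3) to $F$ with one item removed gives $w(F)\le16\kappa/15+1\le3\kappa$.

In Steps 1–4 the batch is conditioned on $B$, and $P^k$ denotes its unconditioned law. Let $T$ be the first item $t\in F$ for which $E_t$ occurs. Put $Z_0=(T,x_T)$ and $Z_j=(Z_0,X_1,\dots,X_j)$. Both $B$ and $Z_0$ are symmetric in the users, so $X_{j+1},\dots,X_k$ are exchangeable given $Z_j$.

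Let $\pi$ be the law of $Z_0$. Given $Z_0=(t,x)$, compare the law of the batch with the *reference law* $P^k(\cdot\mid x_t=x)$. The former is the latter conditioned on a further event, so their relative entropy is
$$\ln\frac{P^k(x_t=x)}{P^k(B)\,\pi(t,x)}.$$
Every pair with $\pi(t,x)>0$ has $t\in F$ and $\{x_t=x\}\subseteq E_t$. By Jensen's inequality, the $\pi$-average of this relative entropy is at most
$$\ln\frac{w(F)}{P^k(B)}\le H:=\ln(48\kappa).\tag{4}$$

*Step 2: bound the dependence between users.* For $0\le j<k$, let $Q_j$ be the law of $X_{j+1}$ given $Z_j$. Let $r_j$ be the frequency of $T$ among $X_{j+1},\dots,X_k$. It is determined by $Z_j$, so exchangeability gives $Q_j[T]=r_j$.

Given $Z_0$, the count $(k-j)r_j$ is hypergeometric. Hence $r_j$ has mean $r_0=x_T$ and variance at most $V(r_0)/(k-j)$. By (F2),
$$\mathbf E[\mathrm{kl}(r_j,r_0)\mid Z_0]\le\frac1{k-j}.\tag{5}$$
This also holds when $r_0\in\{0,1\}$, since then $r_j=r_0$.

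Put $a_j=\mathbf E\,D(Q_j\|P)$. For $j\le j'<k$, exchangeability gives $\mathbf E[Q_{j'}\mid Z_j]=Q_j$, and therefore
$$\mathbf E\,D(Q_{j'}\|Q_j)=a_{j'}-a_j.\tag{6}$$
In particular, $a_j$ is nondecreasing.

Under the reference law, the conditional law of $X_{j+1}$ given the earlier users is
$$G_j=r_jP(\cdot\mid T\in X)+(1-r_j)P(\cdot\mid T\notin X).$$
Since $Q_j[T]=r_j$, we have $D(Q_j\|P)=\mathrm{kl}(r_j,\mu_T)+D(Q_j\|G_j)$. The chain rule and (4) give $\sum_{j<k}\mathbf E\,D(Q_j\|G_j)\le H$. At least $k/8$ integers lie in $[k/2,3k/4]$, so one of them, $J$, has $\mathbf E\,D(Q_J\|G_J)\le8H/k$. By (F3) and (5),
$$a_J\le\mathbf E\,\mathrm{kl}(r_0,\mu_T)+\frac4k+\frac{8H}k\le a_0+\frac{10H}k.$$

The interval $[0,k/2]$ contains $\lfloor k/(2s)\rfloor\ge k/(4s)$ consecutive blocks of length $s$. We can therefore fix $j$ with $j+s\le k/2$ and
$$a_{j+s}-a_j\le40sH/k^2.\tag{7}$$

*Step 3: make the item frequent.* Let $Q'=Q_j$ if $r_j\ge p$, and $Q'=Q_j^{T\to p}$ otherwise. If $p=1$, the event $E_T$ forces $r_0=r_j=1$, so no tilt is needed. In all cases $Q'[T]\ge p$ and $D(Q_j\|Q')=\mathrm{kl}_-(r_j,p)$.

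Condition on $Z_0$. If $r_0\ge p$, then $\mathrm{kl}_-(r_j,p)\le\mathrm{kl}(r_j,r_0)$. If $r_0<p$, then $\mathrm{kl}(r_0,p)<\beta/k$, and we apply (F3) to $\mathrm{kl}(r_j,p)$. In both cases (5) gives
$$\mathbf E\,D(Q_j\|Q')\le(\beta+2)/k.$$

Let $W$ be the law of $(Z_j,Y)$, where $Y=(X_{j+1},\dots,X_{j+s})$. Let $M$ be the law under which $Z_j$ has the same distribution and $Y$ then consists of $s$ independent draws from $Q'$. The chain rule, the identity $\mathbf E[Q_{j+i}\mid Z_j]=Q_j$, (6) and (7) give
$$D(W\|M)=\sum_{i=0}^{s-1}\Big(\mathbf E\,D(Q_{j+i}\|Q_j)+\mathbf E\,D(Q_j\|Q')\Big)\le\frac{40s^2H}{k^2}+\frac{s(\beta+2)}k.\tag{8}$$

*Step 4: run the competitor.* Feed $Y$ to $\mathcal A$, with independent internal randomness. Let $E$ be the event that it halts and omits $T$. Since $Q'[T]\ge p$, we have $M(E)\le\delta$.

The batch conditioned on $B$ has relative entropy at most $\ln16$ from $P^k$. It contains $12$ disjoint blocks distributed as $Y$. Relative entropy to a product measure is superadditive over blocks, so the law of $Y$ under $W$ has relative entropy at most $(\ln16)/12$ from $P^s$. By Pinsker's inequality, their total variation distance is below $0.35$.

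Thus, under $W$, the algorithm halts with a set valid for $P$ with probability at least $0.85-0.35=1/2$. Such a set omits $T$, so $W(E)\ge1/2$. By (F4), $D(W\|M)\ge L/6$. Since $s\le42\,\mathrm{OPT}$, this contradicts (8) when $C_0$ is large. Hence $\Pr[\bigcup_tE_t]\le1/16$.

*Step 5: conclude.* For frequent $t$, let $E_t$ be the event $k\,\mathrm{kl}_+(x_t,q)<\beta$. Steps 1 and 2 are unchanged. In Step 3 we tilt down to $q$ when $r_j>q$, and in Step 4 we take the event that $\mathcal A$ halts and returns $T$. So this union also has probability at most $1/16$, which proves the first claim.

By (3), each of the two families now has $w\le16\kappa/15$. If the support of $t$ were exactly $p$ (for infrequent $t$) or $q$ (for frequent $t$), then $E_t$ would have probability at least $1-e^{-\beta}\ge1/2$ by (F1). So (F4) gives $ke_t\ge\frac12\ln(1/\Pr[E_t])-\ln2$, that is, $\exp(-2ke_t)\le4\Pr[E_t]$. Summing gives the bound $128\kappa/15\le9\kappa$. □

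*Proof (Theorem 1).* Condition on an invalid guess at stage $j$, and fix one item on which it is wrong. By (F1), this item passes the check with probability at most $e^{-\beta_j}$. The probability of ever accepting an invalid guess is thus at most
$$\sum_je^{-\beta_j}\le\frac\delta{16}\Big(\frac{\pi^2}6+\frac{\pi^2}3-1\Big)\le\frac\delta4.$$

Now let $\varepsilon>0$ and $\lambda=\frac12\ln(p/q)$, so the threshold at the cap is $\varepsilon/(2\lambda)$. Regard the first $s_0$ users as drawn in advance. The count $S$ of an item of support $\mu$ satisfies $\mathbf Ee^{\pm\lambda S}\le\exp(s_0\mu(e^{\pm\lambda}-1))$. By Markov's inequality, the cap rule omits a given frequent item with probability at most $\exp(s_0(\varepsilon/2-p+\sqrt{pq}))$. It returns a given infrequent item with probability at most $\exp(s_0(-\varepsilon/2+\sqrt{pq}-q))$. Both bounds equal $\exp(-s_0(\sqrt p-\sqrt q)^2/2)\le3\delta/(4m)$. So GC is $\delta$-correct.

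Finally, $(\sqrt p-\sqrt q)^{-2}=(\sqrt p+\sqrt q)^2/\varepsilon^2$, and
$$2(\sqrt p+\sqrt q)^2\le2(8^{-1/2}+12^{-1/2})^2\max\{8p,12q\}\le0.825\max\{8p,12q\}.$$
Also $\ln\frac{4m}{3\delta}\le1.125\ln\frac m\delta$ and $s_{\rm SS}\ge8\ln10>18$. Hence $s_0\le0.93\,s_{\rm SS}+1\le s_{\rm SS}$. □

*Proof (Theorem 2).* Here $q=\theta=p$, and every item is frequent or infrequent. If the first batch of stage $j$ is $\beta_j$-clean, the guess is exactly the set of frequent items. If the second is also $\beta_j$-clean, the stage accepts. Combine Lemma 2 with (1) and (2), taking $h=1+\sqrt{\ln\kappa/L}$. □

*Proof (Lemma 3).* Fix a potentially-frequent item $t$. On $P$, one of the events "$\mathcal A$ halts and returns $t$" and "$\mathcal A$ halts and omits $t$" has probability at least $0.475$. It has probability at most $\delta$ on $P^{t\to q}$ or $P^{t\to p}$, respectively. By (F2) and (F4), $2s\varepsilon^2/p\ge L/6$. This proves the bound involving $L$, and we may now assume that $N_0/c$ exceeds a large absolute constant.

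*Step 1: find disjoint groups of users.* Put each potentially-frequent item into a set $\mathcal S$ independently with probability $1/(4c)$. For $t\in\mathcal S$, define the region $A(t)=\{X:X\cap\mathcal S=\{t\}\}$. These regions are disjoint.

Given $t\in\mathcal S$, the expectation of $\mu_t-P(A(t))$ is at most $\mu_t/4$. So with probability at least $1/2$ we have $P(A(t))\ge\mu_t/2\ge p/4$. Some choice of $\mathcal S$ therefore yields at least $N_0/(8c)$ such regions.

Arrange them into $N=\lfloor N_0/(24c)\rfloor$ triples. In triple $i$, call one region $A_i=A(t_i)$, and let $B_i$ be the union of the other two. Group $i$ is $A_i\cup B_i$, and its mass is $g_i\ge3p/4$. Put $v=6\varepsilon^2/p$. Then $v\le3p/2\le2/N$.

*Step 2: perturb the groups.* Let $G_i^0=P(\cdot\mid A_i\cup B_i)$. We move population mass within a group by rescaling $P$ on its two parts.

- Moving mass $\varepsilon\le P(B_i)$ from $B_i$ to $A_i$ makes $t_i$ frequent. Call the new conditional law $G_i^+$.
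- Moving mass $\min\{\varepsilon,P(A_i)\}$ from $A_i$ to $B_i$ makes $t_i$ infrequent, because $\mu_{t_i}-q<\min\{\varepsilon,\mu_{t_i}/2\}$. Call the new conditional law $G_i^-$.

Neither move changes any $g_{i'}$, or the support of $t_{i'}$ for $i'\ne i$. Moreover,
$$\chi^2(G_i^\pm\|G_i^0)\le\frac{\varepsilon^2}{g_i}\Big(\frac1{P(A_i)}+\frac1{P(B_i)}\Big)\le\frac v{g_i}.$$
By (F5), the affinity $\alpha_i$ of $G_i^+$ and $G_i^-$ satisfies $1-\alpha_i^2\le4v/g_i$.

Let $\rho=N^{-3/4}$. Form a random population by independently giving each group the law $G_i^+$, $G_i^-$ or $G_i^0$, with probabilities $\rho/2$, $\rho/2$ and $1-\rho$. Let $M$ be the resulting law of $s$ queries.

The *coarse data* record the group of each queried user, or the favorite set itself if it lies in no group. Their law does not depend on the perturbation. Given the coarse data, the groups are independent, and group $i$ supplies $n_i$ observations, where $(n_i)$ is multinomial.

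*Step 3: the perturbation is neither noticed nor decoded.* Suppose $vs\le(\ln N)/64$. Conditioning on the coarse data and using (F6),
$$1+\chi^2(M\|P^s)\le\mathbf E\prod_i\big(1+\rho^2(1+v/g_i)^{n_i}\big)\le\exp(N\rho^2e^{vs})\le\exp(N^{-1/2+1/64}).$$
For large $N$, therefore, $\mathcal A$ halts on the random population with probability at least $0.85$.

Given all the data, the perturbations of the groups are independent. So the best rule for classifying all of $t_1,\dots,t_N$ validly treats them separately. By (F5), given the coarse data, it errs on $t_i$ with probability at least $\rho\alpha_i^{2n_i}/4$. Also $\mathbf E\alpha_i^{2n_i}\ge(1-4v)^s\ge e^{-8vs}$. By (F6), any rule based on $s$ queries is valid with probability at most
$$\mathbf E\prod_i\big(1-\rho\alpha_i^{2n_i}/4\big)\le\exp(-N\rho e^{-8vs}/4)\le\exp(-N^{1/8}/4)\le0.1.$$

So $\mathcal A$ halts with an invalid set with probability at least $0.75$, a contradiction. Hence $s>p\ln N/(384\varepsilon^2)$, which gives the second bound. □

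*Proof (Theorem 3).* Fix a stage, with $k=2^j$, and put $\beta'=544(\beta_j+\ln c)$ and $u=k\varepsilon^2/p$. By (1) and (2), it suffices to show that the stage accepts with probability at least $3/4$ whenever $k\ge C\,\mathrm{OPT}\,\beta'/L$, for a large absolute constant $C$.

Since $\kappa\le4c$, Lemma 2 applies at size $k$ with level $\beta'$, and at size $\lfloor k/24\rfloor$ with level $1$. Let $N_0$ be the number of potentially-frequent items. If $N_0\ge1$, Lemma 3 gives
$$u\ge\max\{\beta',\ 272\ln(N_0/c)\}.\tag{9}$$

**Case 1: $u<\beta'$.** By (9), $N_0=0$. By (F2), both $k\,\mathrm{kl}(\theta,p)$ and $k\,\mathrm{kl}(\theta,q)$ are at most $u/2<\beta'$. A $\beta'$-clean batch therefore puts every infrequent item below $\theta$ and every frequent item above $\theta$. With probability at least $3/4$ both batches are $\beta'$-clean, and then the stage accepts.

**Case 2: $u\ge\beta'$.** By (F2), both $k\,\mathrm{kl}(q+\varepsilon/4,q)$ and $k\,\mathrm{kl}(p-\varepsilon/4,p)$ are at least $u/32\ge\beta_j$. So item $t$ can fail the check only if
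$$x_t\ge\theta\text{ and }y_t<\theta-\varepsilon/4,\qquad\text{or}\qquad x_t<\theta\text{ and }y_t>\theta+\varepsilon/4.\tag{10}$$

Items with $\mu_t\in\{0,1\}$ never satisfy (10). For the other frequent and infrequent items, the integral in (F2) gives $\mathrm{kl}(\theta,\mu_t)\ge e_t/6$. To see this, replace the first argument of $e_t$ by $\theta$. Its distance to $\mu_t$ shrinks by a factor at most $2$. For infrequent $t$, the denominator $V$ does not increase, since $p\le1/2$. For frequent $t$, it increases by a factor at most $\theta/q\le3/2$.

Also $e_t\ge\varepsilon^2/(2p)$. By (F1) and the second claim of Lemma 2, the probability that some frequent or infrequent item satisfies (10) is at most
$$2\sum_t\exp(-ke_t/6)\le2e^{-u/24}\sum_t\exp(-ke_t/12)\le72c\,e^{-u/24}.$$

For a potentially-frequent item, (10) forces $x_t$ or $y_t$ to differ from $\mu_t$ by more than $\varepsilon/8$. By (F1), (F2) and (9), this happens to some such item with probability at most
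$$4N_0e^{-u/136}\le4c\,e^{-u/272}.$$

The stage therefore fails with probability at most $76c\,e^{-u/272}\le76e^{-2\beta_j}<1/4$. □

*Proof (Theorem 4).* We use only $c$ of the items. Every correct algorithm costs at least $\mathrm{OPT}$, so we may assume that $\ln c/L$ is large. In each part we build a family of populations, each with a unique valid answer. An algorithm with expected cost at most $S$ on the whole family finds that answer within $\ell=\lceil4S\rceil$ queries with probability at least $0.65$.

The competitor for a given population runs a test in rounds $i=1,2,\dots$, with both error probabilities at most $\delta4^{-i}$. It returns that population's answer as soon as a test accepts. It is $\delta$-correct, and on its own population it reaches round $i$ with probability at most $4^{1-i}$.

(a) For $U\subseteq\{1,\dots,c\}$, define $P_U$ as follows. Each user tosses a coin that shows heads with probability $3/8$. On heads, the user favors all of $U$, and each of the other $c-|U|$ items independently with probability $1/2$. On tails, the user favors each item of $U$ independently with probability $1/2$, and nothing else. The supports are $11/16$ on $U$ and $3/16$ on the other $c-|U|$ items, so the answer is $U$.

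Choose $U$ uniformly and reveal the coins. The items' membership bits and observation sequences are then independent across items. Whether or not $t\in U$, its observations coincide with the coin sequence with probability at least $2^{-\ell}$. So $U$ is recovered with probability at most $(1-2^{-\ell-1})^c$, which forces $S=\Omega(\ln c)$.

On the other hand, $P_U(X\supseteq U)\ge3/8$ and $P_U(X\subseteq U)\ge5/8$. If $U$ is invalid for $Q$, then $Q(X\supseteq U)<1/4$ or $Q(X\subseteq U)\le1/2$. Estimating these two probabilities to within $1/16$ gives a test with $O(L+i)$ queries in round $i$. Hence $\mathrm{OPT}=O(L)$.

(b) Let $r=\lceil64\ln c\rceil$. Two random words in $\{1,2,3,4\}^r$ agree in more than $3r/8$ positions with probability at most $e^{-r/32}$. We can therefore label the $c$ items by words that pairwise agree in at most $3r/8$ positions.

In population $P_t$, a user picks a uniform position and favors the items whose words agree there with the word of $t$. Item $t$ has support $1$ and all others have support at most $3/8$, so the answer is $\{t\}$. For uniform $t$, each query carries at most $\ln4$ nats about $t$. Fano's inequality gives $\ell\ln4\ge0.65\ln c-\ln2$, so $S=\Omega(\ln c)$.

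The set $\{t\}$ is valid for every $Q$ at total variation distance less than $1/8$ from $P_t$. At most $r$ favorite sets occur in $P_t$, and merging all other sets into one outcome preserves the distance to $P_t$. By (F7), round $i$ needs $O(\sqrt{r(L+i)}+L+i)$ queries. Hence $\mathrm{OPT}=O(\sqrt{L\ln c})$. □
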